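# Segmentation and dimensionality reduction: a short proof of a factor 2 guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

In basis segmentation, a sequence of vectors is approximated by $k$ constant pieces whose values lie in a common $m$-dimensional linear subspace. Bingham, Gionis, Haiminen, Hiisilä, Mannila and Terzi showed that optimal segmentation followed by PCA on the weighted segment means has squared error at most 5 times the optimum. We give a three-step proof that the factor is at most 2. The proof rests on the fact that averaging over segments increases neither the norm nor the rank of a matrix. The same bound holds for the other two algorithms of Bingham et al., and an example in the plane shows that 2 cannot be improved for the first one. Throughout, the segmentation and PCA steps are assumed to be solved exactly.

**Keywords:** segmentation, PCA, approximation algorithms, orthogonal projection

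## 1 Introduction

A long multidimensional sequence can be summarized along either of its axes. Segmentation replaces the time points by a few intervals, and Principal Component Analysis (PCA) replaces the coordinates by a few directions. The *basis segmentation problem* of Bingham et al. [2] asks for both summaries at once. Each summary alone can be optimized efficiently, so it is natural to compute one after the other and ask how much is lost.

**Example.** Suppose that many sensors monitor a machine with a few operating regimes, and that two physical quantities drive most of the readings. A segmentation of the raw data may spend a boundary on a change that the final two-dimensional model cannot express. The best joint model would put that boundary elsewhere. An analysis therefore has to compare two solutions whose segments do not line up. □

The main theorem of [2] states that the algorithm Seg-PCA, which segments first, is within a factor 5 of the optimal squared error. Its proof matches each segment mean to a representative vector of the optimal solution, and then applies a relaxed triangle inequality to the matched pairs.

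In this paper we avoid the matching. We *average the optimal solution over the segments chosen by the algorithm*. Averaging is a linear map, so the result still has low rank and is a competitor in the PCA step. Averaging is also a contraction, so this competitor has small error. These two observations give the factor 2 directly.

Section 2 credits earlier work and Section 3 states the problem in matrix form. Section 4 proves the bound for Seg-PCA (Theorem 4.1, the main result) and then for the two other algorithms of [2]. Section 5 shows that the bound for Seg-PCA is tight, and Section 6 concludes.

## 2 Related work

Optimal segmentation by dynamic programming goes back to Bellman [3]. The problem and the three algorithms considered here are from [2], where the factor 5 is proved for Seg-PCA and Seg-PCA-DP and no guarantee is given for PCA-Seg. We know of no later improvement of that analysis. The same constant, $\sqrt5$ for the unsquared error, occurs in the work of Gionis and Mannila [7] on $(k,h)$-segmentation.

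Bounding the error of two successive projections by the sum of two optimal errors is an established technique, and we do not claim it as new. Drineas et al. [4] obtain a 2-approximation for $k$-means by first projecting onto the top singular subspace. Our proof for PCA-Seg adapts their argument. Puolamäki et al. [9] and Anagnostopoulos et al. [1] obtain a factor 2 for Euclidean co-clustering, and Jegelka et al. [8] extend this to tensors using averaging matrices like ours. Vannieuwenhoven et al. [10] analyze successive truncations of the higher-order SVD in a similar way.

Closest in form are results on matrices that are both sparse and of low rank. Foucart et al. [6, Section 5.3] compose approximate projections onto two compatible structures. Eisenmann et al. [5, Section 2.1] show that row selection and rank truncation, in either order, give a quasi-optimal approximation. In our setting segment averaging takes the place of row selection.

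Our contribution is to apply this technique to basis segmentation and to show that the resulting constant is exact for Seg-PCA. The proofs below use none of the bounds just cited.

## 3 Problem definition

Let $X$ be the $n\times d$ matrix whose rows are the observations $x_1,\dots,x_n$, and let $1\le k\le n$ and $1\le m\le d$. We write $\|\cdot\|$ for the Frobenius norm. A *$k$-segmentation* is a partition of $\{1,\dots,n\}$ into $k$ nonempty intervals. A matrix with $n$ rows is a *$k$-step matrix* if its rows are constant on each interval of some $k$-segmentation.

A basis segmentation represents each of $k$ segments by one linear combination of $m$ basis vectors. Listing the representative of each observation gives a $k$-step matrix of rank at most $m$, and every such matrix arises in this way. The problem of [2] is thus the following.

**Problem 1.** *Given $X$, $k$ and $m$, find an $n\times d$ $k$-step matrix $Y$ of rank at most $m$ that minimizes $\|X-Y\|^2$.*

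We denote the minimum by $E^*(X,k,m)$. The range of parameters above includes the range $m<k<n$, $m<d$ of Theorem 4.1 in [2].

## 4 The algorithms

**4.1 Building blocks.** The algorithms use two exact subroutines, with ties broken arbitrarily. Given a matrix $M$:

- *Segmentation* returns a $k$-step matrix nearest to $M$. It is obtained by replacing each row by the mean of its segment in an optimal $k$-segmentation.
- *PCA* returns a matrix of rank at most $m$ nearest to $M$. It has the form $MV^TV$, where the $m$ rows of $V$ are orthonormal. As in Equation (4.2) of [2], this step does not center the data.

For a segmentation $S_1,\dots,S_k$, the *averaging matrix* $P$ is the $n\times n$ matrix with $P_{ii'}=1/|S_j|$ when $i$ and $i'$ lie in the same segment $S_j$, and with zeros elsewhere. Multiplying by $P$ on the left replaces each row by its segment mean. Clearly $P^T=P=P^2$, so $(I-P)^TP=0$. The cross term therefore vanishes when we expand the square in

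$$\|(I-P)M+PN\|^2=\|(I-P)M\|^2+\|PN\|^2, \tag{4.1}$$

which is Pythagoras' theorem. Taking $N=M$ gives

$$\|PM\|\le\|M\|. \tag{4.2}$$

**4.2 Algorithm 1: Seg-PCA.** The algorithm segments $X$ and obtains $PX$, where $P$ is the averaging matrix of an optimal $k$-segmentation. It then applies PCA to the segment means, each repeated as many times as its segment is long. These repeated means are exactly the rows of $PX$. Hence the output $Z=PXV^TV$ is a matrix of rank at most $m$ nearest to $PX$. It satisfies $PZ=Z$, so it is also a $k$-step matrix.

**Theorem 4.1.** *The output $Z$ of* Seg-PCA *satisfies $\|X-Z\|^2\le 2E^*(X,k,m)$.*

*Proof.* Let $Y$ be any $k$-step matrix of rank at most $m$. Then

$$
\begin{aligned}
\|X-Z\|^2&=\|X-PX\|^2+\|PX-Z\|^2\\
&\le\|X-Y\|^2+\|PX-PY\|^2\\
&\le 2\,\|X-Y\|^2 .
\end{aligned}
$$

The first line is (4.1), since $X-Z=(I-P)X+P(X-Z)$. The second line is the optimality of the two steps: $Y$ is a $k$-step matrix, so it is no nearer to $X$ than $PX$ is, and $PY$ has rank at most $m$, so it is no nearer to $PX$ than $Z$ is. The third line is (4.2) with $M=X-Y$. □

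This proves the main theorem of [2] with 2 in place of 5. The rest of the paper consists of additions that the proof does not need.

**4.3 Algorithm 2: Seg-PCA-DP.** This algorithm keeps the basis $V$ found by Seg-PCA. It then uses dynamic programming to find a $k$-step matrix nearest to $X$ among those with rows in the span of $V$. The output of Seg-PCA is one of the candidates, so the error of Seg-PCA-DP is also at most $2E^*(X,k,m)$.

**4.4 Algorithm 3: PCA-Seg.** Here the order is reversed. PCA on $X$ gives a basis $V$, and segmentation of the $n\times m$ matrix $XV^T$ gives a $k$-step matrix $C$. The output is $Z=CV$.

**Theorem 4.2.** *The output $Z$ of* PCA-Seg *satisfies $\|X-Z\|^2\le 2E^*(X,k,m)$.*

*Proof.* Put $Q=V^TV$. Then $Q^T=Q=Q^2$, so (4.1) and (4.2) hold for multiplication by $Q$ on the right. Also $ZQ=Z$, and $\|WV\|=\|W\|$ for every $n\times m$ matrix $W$, because $VV^T=I$. For any $k$-step matrix $Y$ of rank at most $m$,

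$$
\begin{aligned}
\|X-Z\|^2&=\|X-XQ\|^2+\|XV^T-C\|^2\\
&\le\|X-Y\|^2+\|XV^T-YV^T\|^2\\
&\le 2\,\|X-Y\|^2 .
\end{aligned}
$$

The second line holds because $Y$ competes with $XQ$ in the PCA step, while the $k$-step matrix $YV^T$ competes with $C$ in the segmentation step. The third holds because $\|(X-Y)V^T\|=\|(X-Y)Q\|\le\|X-Y\|$. □

## 5 A worst-case instance

We now construct data on which Seg-PCA spends its only boundary on a coordinate that the PCA step then almost entirely discards.

**Theorem 5.1.** *For every $c<2$ there is an input with $d=2$, $k=2$ and $m=1$ on which the error of* Seg-PCA *exceeds $c\,E^*(X,k,m)$.*

*Proof.* Let $n=2h\ge4$ and $t>0$, and take

$$x_1=(t+\sqrt n,\,1),\qquad x_2=\dots=x_h=(t,1),\qquad x_{h+1}=\dots=x_n=(t,-1).$$

Setting the second coordinate to zero gives a 2-step matrix of rank 1, so $E^*\le n$.

Consider the segmentation that cuts after position $b$, and let $s=\min(b,n-b)$. Its error is $n-n/b$ in the first coordinate and $n-s^2/b-s^2/(n-b)=n-ns/(n-s)$ in the second. The total is

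$$n\,(2-g(b)),\qquad\text{where}\quad g(b)=\frac1b+\frac{s}{n-s}.$$

We have $g(h)=1+1/h$. For $b>h$ both terms of $g$ are smaller than at $h$. On $[1,h]$ the function $g$ is convex, and $g(1)=1+1/(n-1)<g(h)$. So $b=h$ is the unique optimal cut, and its error is $\|X-PX\|^2=n-2$.

The two segment means are $u_1=(t+\delta,1)$ and $u_2=(t,-1)$, where $\delta=\sqrt n/h$. The PCA error $\|PX-Z\|^2$ is the smaller eigenvalue of the $2\times2$ matrix $G=(PX)^TPX=h(u_1^Tu_1+u_2^Tu_2)$. This eigenvalue is at least

$$\frac{\det G}{\operatorname{tr}G}=\frac{h\,(2t+\delta)^2}{(t+\delta)^2+t^2+2},$$

which tends to $2h=n$ as $t\to\infty$. By (4.1) the error of Seg-PCA is the sum of the two errors, so its lower limit as $t\to\infty$ is at least $2n-2$. Choose $n$ with $2n-2>cn$, and then choose $t$ large. □

## 6 Conclusions

All three basis segmentation algorithms of [2] are within a factor 2 of the optimal squared error when their subroutines are exact. The reason is that the optimal solution, passed through the projection chosen in the first step, is a valid competitor in the second step.

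For Seg-PCA the constant 2 is the best possible. We have not determined the exact worst-case ratios of Seg-PCA-DP and PCA-Seg. Nor do our results settle the question, raised in [2], of whether Problem 1 can be solved exactly in polynomial time.
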